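# Over-parameterization Is Necessary for Realizing the Power of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU nets with far fewer weights than samples can represent estimators with optimal generalization error, yet convergence guarantees for training ask for more weights than samples. This paper proves that the mismatch is real. We consider $r$-Hölder functions on $[0,1]^d$ that are products of univariate factors, with $d\ge 2\lceil 2r\rceil+1$ fixed. Nets with about $n^{1/(2r+1)}$ weights can reach the optimal error $n^{-2r/(2r+1)}$ from $n$ samples. We show that a training scheme which keeps $B$ bits and cycles $T$ times through the data needs $BT\ge n/\mathrm{polylog}(n)$ to come within logarithmic factors of this error, whatever its architecture, optimizer and running time. Conversely, $O(n\log n)$ bits and one epoch suffice. When the input distribution is arbitrary, the same threshold holds for polylogarithmically many epochs of sampling with replacement. Below the threshold, a cyclic scheme is no better than an optimal estimator using only $BT$ samples, up to a factor $n^{O(r/d)}$.

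## I. Introduction

The theory of deep learning has two largely separate parts. Approximation theory and learning theory show that small deep nets exploit compositional structure, so that empirical risk minimization over them escapes the curse of dimensionality [2]–[4]. Optimization theory shows that gradient methods converge when the nets are very large [5]. Wang, Lin, Meng and Cao [1] call this mismatch a tug of war between optimization and generalization. They point out that it is open whether provable iterative algorithms can realize the statistical gains of under-parameterized deep nets.

### A. The tug of war as a lower bound

The remedy in [1] is to freeze a basis made of locality-components and product-components, and to fit only a linear output layer. This is almost optimal for smooth functions, where linear methods are already optimal. It leaves open whether a sufficiently clever architecture or optimizer could also deliver the dimension-free rates of [3], [4] with few parameters and few epochs. We show that none can.

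The link with lower bounds is that trainable parameters form the memory of the training process. Memory lower bounds are best understood for parities. Raz [7], [8] treated one pass, and several passes are treated in [9], [10]. Label noise was considered in [11], and the optimal one-pass dependence on the noise was recently found in [12], [13]. Dagan and Shamir [14] obtained multi-pass bounds for correlations that are polynomially small in the number of hypotheses. Sampling with replacement from a fixed input has been studied for Boolean functions in [16], [17].

Closest in spirit is the work of Dudeja and Hsu [15], who showed that asymmetric tensor PCA requires a memory much larger than the unknown parameter unless the samples or passes are numerous. Each of their samples is an entire noisy tensor. A regression sample reveals just one noisy entry, and in our setting the whole data set is smaller than their memory bound. To our knowledge, no earlier result puts the multi-epoch threshold at the sample size for a fixed nonparametric class in fixed dimension.

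### B. Motivations and road-map

Three observations guide the analysis.

• **Representing versus finding.** Near the optimal error, a single sample is only weakly correlated with the fine structure of the target. That structure has a short description once it is found. The evidence needed to find it may have none.

• **High dimension versus fixed dimension.** The labels of a random parity are independent on sets almost as large as the secret. This fails for products of a fixed number of factors, and arguments based on such independence lose a power of $n$.

• **Fresh noise versus reused noise.** With several epochs the same noise is seen repeatedly, so a bound for independent samples does not apply directly.

Our road-map has three steps.

**Step 1. Symmetrizing the labels.** Each label is hidden among independent copies. What the scheme knows about a block of data is then summarized by one short vector that does not involve the target.

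**Step 2. Bounding the growth of information.** If the scheme knows a fraction $\kappa$ of the target, this vector extracts only a fraction of order $\kappa^2$ of the information in the block. A stopping argument shows that learning never starts.

**Step 3. Removing the reuse of noise.** When inputs repeat, sampling with replacement can be simulated from fresh labels.

### C. Main contributions

• Theoretical novelty: We locate the over-parameterization threshold at the sample size, up to logarithms, for one product-component of smooth univariate functions. This is done for cyclic training (Theorem 1) and for sampling with replacement (Theorem 2). We also determine the exponent of the error below the threshold up to $4r/(d-2)$ (Theorem 3). No hardness assumption is used.

• Methodology novelty: The quadratic bound in Step 2 and the simulation in Step 3 are the main new ingredients. Several tools are borrowed. The supersample in Step 1 follows [20], and the summation over blocks follows [18], [19]. Stopping when the target becomes too likely is an idea of [8], and we randomize the threshold as in differential privacy [21]. Theorem 3 develops the principle that bounded independence plus noise fools small-memory programs [22], [23].

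Section II describes the learning task and Section III the training schemes. Section IV states the results, and Section V proves them.

## II. A Learning Task Built from Deep Net Components

Throughout, $r>0$ and $d\ge3$ are fixed and $n$ is sufficiently large. The constants $c,C>0$ depend only on $r$ and $d$. We write $a\lesssim b$ for $a\le b\log^C n$, and $[N]=\{1,\dots,N\}$.

### A. Power of depth for product functions

The samples in $D=\{(x_t,y_t)\}_{t=1}^n$ are drawn independently from a distribution $\rho$ on $[0,1]^d\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. With $\|\cdot\|_{C^r}$ the Hölder norm, let
$$\mathcal F=\{f(x)=u_1(x^{(1)})\cdots u_d(x^{(d)}):\ \|f\|_{C^r}\le1\},\qquad \phi(n)=n^{-\frac{2r}{2r+1}}.$$
For an estimate $f_D$, let $\mathcal V_{\rm all}(f_D)$ be the supremum of $\mathbf E\|f_D-f_\rho\|^2_{L^2(\rho_X)}$ over all $\rho$ with $f_\rho\in\mathcal F$. Let $\mathcal V_{\rm unif}(f_D)$ be the same supremum with $\rho_X$ uniform.

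**Proposition 1.** *For $0<\eta<1/2$, the class $\mathcal F$ has an $\eta$-net in the uniform norm with at most $\exp(C\eta^{-1/r})$ elements. Each $f\in\mathcal F$ is within $\eta$ of a deep ReLU net with $C\eta^{-1/r}\log(1/\eta)$ nonzero weights. Every estimate satisfies $\mathcal V_{\rm all}\ge\mathcal V_{\rm unif}\ge c\phi(n)$.*

Together with Proposition 2 below, this shows that the optimal error is $\phi(n)$. It is attained by nets with $O(n^{1/(2r+1)}\log n)$ weights.

**Definition 1** (following [1]). An estimate is an *almost rate-optimal estimator* (AROE) if its error is $O(\phi(n)\log^v n)$ for some fixed $v$.

### B. Construction of hard targets

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. For $\theta=(\theta_1,\dots,\theta_d)\in(\{\pm1\}^N)^d$ and $\varepsilon=c_0N^{-r}$, define
$$f_\theta(x)=\varepsilon\prod_{j=1}^d\sum_{c=1}^N\theta_j(c)\,\psi(Nx^{(j)}-c+1).\tag{1}$$
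Derivatives of order $l\le\lceil r\rceil$ are bounded by $C\varepsilon N^l$. Hence $f_\theta\in\mathcal F$ for a small constant $c_0\le1/100$.

If $c(x)\in[N]^d$ is the grid cell of $x$, then $f_\theta(x)=a(x)\prod_j\theta_j(c_j(x))$, where $0\le a\le\varepsilon$ does not depend on $\theta$. With $c_\psi=\|\psi\|_2^{2d}$,
$$\|f_\theta-f_{\theta'}\|_{L^2}^2=2c_\psi\varepsilon^2\Big(1-\prod_j\frac{\langle\theta_j,\theta_j'\rangle}N\Big).\tag{2}$$

## III. Training Schemes with Limited State

**Definition 2.** A *$(B,T)$-scheme* has a state $s_l\in\{0,1\}^B$ and a random seed $\omega$ independent of the data. Starting from $s_0=0$, it computes
$$s_l=G_l(s_{l-1},x_{t_l},y_{t_l},\omega),\quad l=1,\dots,nT,\qquad f_D=O(s_{nT},\omega),$$
with arbitrary measurable maps $G_l$ and $O$.

- It is *cyclic* if $t_l$ runs $T$ times through $1,\dots,n$.
- It is *resampling* if the $t_l$ are independent and uniform in $[n]$, and independent of $\omega$ and the data.

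The state contains everything that changes during training: weights, momenta and gradient accumulators. Training $W$ weights at logarithmic precision by SGD or Adam, with any batch size, has $B=O(W\log n)$. Frozen layers and the random initialization are free.

Cyclic schemes include one-pass SGD, SGD after a single shuffle, and $T$ steps of full gradient descent. Resampling schemes include SGD with replacement.

When $\rho_X$ is known, a linear sketch of dimension $K$ can be fitted in one epoch by accumulating $K$ orthonormal coefficients. Thus the smooth tasks of [1] involve no tug of war; see also [6]. For $\mathcal F$, one can always store samples.

**Proposition 2.** *For each $B\geq 1$ there are a cyclic and a resampling $(B,1)$-scheme with*
$$\mathcal V_{\rm all}(f_D)\le C\phi\big(\min\{n,B/\log n\}\big).$$

## IV. Theoretical Behaviors

### A. The over-parameterization threshold

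Set $\alpha=\dfrac{\min\{r,1\}}{16(2r+1)}$.

**Theorem 1.** *Let $d\ge2\lceil2r\rceil+1$. There are $c,C>0$ such that every cyclic $(B,T)$-scheme with $BT\le n/\log^Cn$ satisfies*
$$\mathcal V_{\rm unif}(f_D)\ge c\,\phi(n)\Big(\frac n{BT}\Big)^{\frac{2r\alpha}{2r+1}}.$$
*In particular, a cyclic AROE has $BT\ge n/\mathrm{polylog}(n)$.*

**Theorem 2.** *Let $d\ge2\lceil2r\rceil+1$. There are $c,C>0$ such that every resampling $(B,T)$-scheme with $B\le n/\log^Cn$ satisfies*
$$\mathcal V_{\rm all}(f_D)\ge c\,\phi(nT)\Big(\frac nB\Big)^{\frac{2r\alpha}{2r+1}}.$$
*In particular, a resampling scheme that is an AROE for $\mathcal V_{\rm all}$ has $BT^{1/\alpha}\ge n/\mathrm{polylog}(n)$.*

For polylogarithmic $T$, Proposition 2 shows that both thresholds are sharp up to logarithms. For example, take Lipschitz products of five variables. An optimal estimate fits in about $n^{1/3}$ weights, but training it in few epochs requires about $n$. Training with $n^{0.99}$ weights loses a power of $n$ in the error.

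For $r\le1$ the theorems also apply to composite classes of the kind studied in [3]. Indeed, the identity
$$z_1\cdots z_d=\frac1{2^dd!}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,(s\cdot z)^d$$
writes (1) as $\sum_s g_s\big(\sum_js_jv_j(x^{(j)})\big)$. Here $v_j$ is $r$-Hölder, and $g_s(t)$ is a constant multiple of $\varepsilon(t/\varepsilon)^d$ on $|t|\le d\varepsilon$, so it is Lipschitz uniformly in $\varepsilon$. By [3], small deep nets attain $\phi(n)$ up to logarithms on such compositions. Our proofs use only the targets (1), so under-parameterized schemes with few epochs cannot attain it. For these schemes, the question raised in [1] has a negative answer.

### B. Generalization error below the threshold

The exponent $\alpha$ is not optimal. In high dimension we can say much more.

**Theorem 3.** *For $d\ge3$, every cyclic $(B,T)$-scheme satisfies*
$$\mathcal V_{\rm unif}(f_D)\ge c\,\phi(BT)\,n^{-\frac{4r}{d-2}}\log^{-6r}n.$$

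Let $B=n^b$ with $0<b\le1$, and let $T$ be polylogarithmic. By Theorem 3 and Proposition 2, the best exponent of decay lies between $\frac{2rb}{2r+1}$ and $\frac{2rb}{2r+1}+\frac{4r}{d-2}$. The number of parameters thus takes the place of the sample size. For $r=1$ and large $d$, a state of the size of the optimal net gives about $n^{-2/9}$ instead of $n^{-2/3}$.

The results have three limits. They do not cover a fresh permutation of the data in each epoch. The hard marginal in Theorem 2 is discrete. The scheme in Proposition 2 is not computationally efficient.

## V. Proofs

### A. Upper bounds and a reduction

**Proof of Proposition 1.** Write a nonzero $f\in\mathcal F$ as $\lambda\prod_ju_j$ with $\|u_j\|_\infty=1$ and $0<\lambda\le1$. Up to sign, $v_j=\lambda u_j$ is the restriction of $f$ to a line. It therefore lies in the univariate unit Hölder ball. With clip denoting truncation to $[-1,1]$,
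$$f=\lambda\prod_j\mathrm{clip}(v_j/\lambda).$$
This expression is $1$-Lipschitz in each $v_j$ and $d$-Lipschitz in $\lambda$. The classical entropy bound for Hölder balls gives the first claim. The second follows by approximating each $v_j$ by [3, Theorem 5] and multiplying with the product-component of [2]. The last is the classical univariate lower bound [24], since $\mathcal F$ contains the Hölder ball in $x^{(1)}$. ∎

**Proof of Proposition 2.** We may assume $B\ge C\log n$. Store the first $m=\min\{n,\lfloor B/(C\log n)\rfloor\}$ samples shown, rounded so that the squared loss of each $g\in\mathcal F$ changes by at most $1/n$. Output the least squares fit in an $\eta$-net $\mathcal G\subset\mathcal F$.

Put $\ell_g=(g(x)-y)^2-(f_\rho(x)-y)^2$. Then $|\ell_g|\le4$, $\mathbf E\ell_g=\|g-f_\rho\|^2$ and $\mathbf E\ell_g^2\le16\,\mathbf E\ell_g$. For a small absolute constant $\lambda>0$, the variable $X=e^{-\lambda\ell_g}-1$ satisfies $|X|\le1$ and $\mathbf EX+\mathbf EX^2\le-\lambda\mathbf E\ell_g/2$.

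Let $Z_g$ be the sum of $\ell_g$ over the stored samples before rounding. In the cyclic case, $\mathbf Ee^{-\lambda Z_g}=(1+\mathbf EX)^m$. In the resampling case,
$$\mathbf Ee^{-\lambda Z_g}=\mathbf E\Big(1+\frac1n\sum_tX_t\Big)^m\le(\mathbf Ee^{mX/n})^n.$$
Both are at most $e^{-\lambda m\mathbf E\ell_g/2}$. Hence $\mathbf E\max_g(m\mathbf E\ell_g/2-Z_g)\le\lambda^{-1}\log|\mathcal G|$, and the error is at most $C(\eta^2+1/n+\eta^{-1/r}/m)$. Take $\eta=m^{-r/(2r+1)}/4$. ∎

In the lower bounds, $\theta$ is uniform and the labels are signs with mean $f_\theta(x)$. A guess $\hat\theta$ *hits* if $|\langle\hat\theta_1,\theta_1\rangle|>N/2$. A guess independent of $\theta$ hits with probability at most $2e^{-N/8}$.

Call $\rho_X$ *separating* if $\|f_\theta-f_{\theta'}\|^2_{L^2(\rho_X)}\ge c_\psi\varepsilon^2/2$ whenever $|\langle\theta_1,\theta_1'\rangle|\le N/2$. By (2), the uniform distribution is separating.

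**Lemma 1.** *Let $\rho_X$ be separating, and let $f_{\hat\theta}$ be a function (1) nearest to $f_D$. If $\hat\theta$ hits with probability at most $1/2$, then $\mathbf E\|f_D-f_\theta\|^2_{L^2(\rho_X)}\ge cN^{-2r}$.*

**Proof.** If $\hat\theta$ misses, then $4\|f_D-f_\theta\|^2\ge\|f_{\hat\theta}-f_\theta\|^2\ge c_\psi\varepsilon^2/2$. ∎

Conditioning on the inputs and the seed leads to the *label model*. Cells $c_t\in[N]^d$ and amplitudes $|a_t|\le\varepsilon$ are fixed. Under $P_\theta$ the labels are independent signs with
$$\mathbf Ey_t=a_tw_t,\qquad w_t=\prod_j\theta_j(c_{tj}).$$
The scheme is deterministic, and $\hat\theta$ is a function of its last state. We write $P_0$ for the law of uniform labels and put $S=BT$.

### B. Three auxiliary lemmas

Given $m$, call a block $I$ of at most $m$ samples *regular* if the following hold with $L=\log^3n$.

- (R1) $\sum_{t\in I}\prod_jv_j(c_{tj})\le L\big(m\prod_j(\|v_j\|_1/N)+N\big)$ for all $v_1,\dots,v_d\in[0,1]^N$.
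- (R2) Each slice $\{t\in I:c_{tj}=c\}$ has at most $Lm/N$ elements.
- (R3) At most $L$ samples take prescribed values in any prescribed $\lceil d/2\rceil$ cell coordinates.

**Lemma 2.** *Let $N\le m\le\min\{n,N^{\lceil d/2\rceil}\}$. With probability at least $1-n^{-2}$, a list of $m$ independent uniform cells satisfies (R1)–(R3) even with $L=C\log n$.*

**Proof.** A binomial variable $X$ with mean $\mu$ has $\mathbf E2^X\le e^\mu$, so
$$\mathbf P(X\ge2\mu+x)\le2^{-x}.\tag{3}$$
Both sides of (R1) are affine in each entry, so it suffices to check indicator vectors. Apply (3) to these $2^{dN}$ choices with $x=dN+C\log n$. For (R2) and (R3), apply it with $x=C\log n$. ∎

Let $U(p)=\{v\in[-1,1]^N:\|v\|_2^2\le p\}$ and $1/N\le\kappa\le1$. For $\beta\in\mathbb R^I$ define
$$F_\beta(v_1,\dots,v_d)=\sum_{t\in I}\beta_t\prod_jv_j(c_{tj}),\qquad \Phi_\beta(\theta)=\sup_{s\in U(\kappa^2N)}F_\beta(s,\theta_2,\dots,\theta_d),$$
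$$\mathcal T(\beta)=\sup\Big\{|F_\beta(v_1,\dots,v_d)|:\ v_j\in[-1,1]^N,\ \prod_j\frac{\|v_j\|_2^2}N\le\kappa^4\Big\}.$$

**Lemma 3.** *Let $I$ be regular, $N\le n$ and $k=\kappa N$. For fixed $\beta$ and uniform $\theta$,*
$$\|\Phi_\beta\|_{L^k}\lesssim\sqrt N\|\beta\|_2+\mathcal T(\beta).$$

**Proof.** For a seminorm $\varphi$ on $\mathbb R^N$ and a uniform sign vector $\vartheta$, we have the inequality of [25]:
$$\|\varphi(\vartheta)\|_{L^k}\le2\mathbf E\varphi(\vartheta)+C\sup_{U(k)}\varphi.\tag{4}$$
To see this, note that the sign vectors with $\varphi\le2\mathbf E\varphi$ have probability at least $1/2$. By Talagrand's inequality [26], the Euclidean distance $\delta$ from $\vartheta$ to their convex hull satisfies $\mathbf Ee^{\delta^2/16}\le2$. Thus $\|\delta\|_{L^k}\le C\sqrt k$. The difference between $\vartheta$ and the nearest point of the hull lies in $(2+\delta/\sqrt k)U(k)$, which proves (4).

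Apply (4) successively to $\theta_2,\dots,\theta_d$, and move all expectations outside the suprema. This gives
$$\|\Phi_\beta\|_{L^k}\le C\sum_{J\subset\{2,\dots,d\}}\mathbf E\sup_{\theta_j\in U(k),\ j\in J}\Phi_\beta(\theta),$$
where the other $\theta_j$ remain uniform signs. Each term with $|J|\ge2$ is at most $\mathcal T(\beta)$.

For $|J|\le1$, we may assume by symmetry that $J\subset\{2\}$. It suffices to bound the expected supremum of $F_\beta(s,u,\theta_3,\dots,\theta_d)$ over $s,u\in[-1,1]^N$. Normalize $\|\beta\|_2=1$ and put
$$\varrho_j(c)=\frac1N+\sum_{t:c_{tj}=c}\beta_t^2,\qquad \tilde\beta_t=\frac{\beta_t}{\sqrt{\varrho_1(c_{t1})\varrho_2(c_{t2})}}.$$
Then $\sum_c\varrho_j(c)=2$, and the sum of $\tilde\beta_t^2$ over any slice in coordinate $1$ or $2$ is at most $N$. The supremum is at most $2\|H\|$, where
$$H=\sum_t\tilde\beta_t\prod_{j\ge3}\theta_j(c_{tj})\,e_{c_{t1}}e_{c_{t2}}^{\top}.$$

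For matrices of size at most $n^d$, the matrix Khintchine inequality [27, Theorem 4.1.1] bounds $\mathbf E\|\sum_c\vartheta(c)H_c\|$ by $C\sqrt{\log n}$ times the larger of the norms of the horizontal and vertical concatenations of the $H_c$. Iterating it over $\theta_3,\dots,\theta_d$, as in [28], gives
$$\mathbf E\|H\|\lesssim\max_P\|H_P\|,\qquad H_P=\sum_t\tilde\beta_t\,e_{(c_{tj})_{j\in P}}\,e_{(c_{tj})_{j\notin P}}^\top,$$
where $P\subset[d]$ contains $1$ but not $2$.

After transposing if necessary, the rows of $H_P$ are indexed by at least $\lceil d/2\rceil$ coordinates. By (R3), each row involves at most $L$ samples. Each column involves samples from a single slice in coordinate $1$ or $2$. Cauchy–Schwarz in each row now gives $\|H_P\|^2\le LN$. ∎

Write $\mathsf H(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The next lemma is Jayram's inequality [18]; we include its short proof.

**Lemma 4.** *Let $P$ be a distribution on a finite set, and let $u_1,\dots,u_R\ge-1$ be functions such that $P_J=P\prod_{q\in J}(1+u_q)$ is a distribution for each $J\subset[R]$. Then $\mathsf H(P,P_{[R]})\le4\sum_q\mathbf E_Pu_q^2$.*

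**Proof.** Pad $R$ to a power of two with zero functions. For disjoint $J,J'$ we have $P_JP_{J'}=PP_{J\cup J'}$, so $\mathsf H(P,P_{J\cup J'})=\mathsf H(P_J,P_{J'})$. For disjoint $J_1,\dots,J_l$, the variance identity for the vectors $\sqrt{P_{J_a}}$ gives
$$\sum_{a<b}\mathsf H(P_{J_a},P_{J_b})\le l\sum_a\mathsf H(P,P_{J_a}).$$
Averaging over perfect matchings, we can merge the sets in pairs while increasing $\sum_a\mathsf H(P,P_{J_a})$ by a factor at most $l/(l-1)$. Start from singletons, for which $\mathsf H(P,P_{\{q\}})\le\mathbf E_Pu_q^2$, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### C. The main estimate

**Lemma 5.** *There is $C_*=C_*(d)$ with the following property. Let $A\ge\log^{C_*}n$ be an integer, and suppose that*
$$A^7\le N,\qquad \max\{N,S\}\le A^{-8}m,\qquad m\le n,\qquad \varepsilon^2m\le A^{-6}N.\tag{5}$$
*In the label model, let the data consist of $R\le A^7$ consecutive regular blocks. Then every cyclic $(B,T)$-scheme hits with probability at most $1/4$.*

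**Proof.** Put $\kappa=A^{-2}$ and $k=\kappa N\ge A^5$. The exponents hidden in $\lesssim$ do not depend on $C_*$, which is chosen last.

*1) The stopped transcript.* Record the state after each visit to a block. There are $\bar\tau=RT\le n^2$ records, and $\Pi_\tau$ denotes the first $\tau$ of them. The label sequences producing a prefix $\pi$ form a product $\prod_q\Omega_\pi^q$ over the blocks. Let $\bar P=\mathbf E_\theta P_\theta$ and
$$\iota_\tau(\theta)=\log\frac{P_\theta(\Pi_\tau)}{\bar P(\Pi_\tau)},\qquad \gamma=\frac{10\log n}k.$$
*Rule $\theta$* uses independent coins to stop after record $\tau$ with probability $\min\{1,e^{\gamma(\iota_\tau(\theta)-2k)}\}$. It always stops at $\bar\tau$. We use the rule of the true $\theta$, with stopping time $\tau_*$, and put $\tilde\Pi=\Pi_{\tau_*}$.

The rule sees the labels only through the transcript. Hence, given $(\theta,\tilde\Pi)$, block $q$ has law $P_\theta(\cdot\mid\Omega^q_{\tilde\Pi})$.

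*2) Symmetrization.* Fix a block $I$ with index $q$. Generate each $y_t$, $t\in I$, by drawing $A^4$ independent labels of mean $a_tw_t$ and selecting one uniformly. Let $g$ be the collection of all these labels, and let $\bar y_t$ be the average of those drawn for sample $t$. Let $p_g$ be the product law of the selected labels given $g$.

Given $(\theta,\tilde\Pi,g)$, the selected labels have law $p_g(\cdot\mid\Omega^q_{\tilde\Pi})$. Therefore
$$b=\mathbf E\big[(y_t-\bar y_t)_{t\in I}\mid\theta,\tilde\Pi,g\big]$$
is a function of $(\tilde\Pi,g)$ alone. Jensen's inequality and Hoeffding's lemma, applied to $e^{\langle b,y-\bar y\rangle}$, give $\|b\|_2^2\le-2\log p_g(\Omega^q_{\tilde\Pi})$.

The right side only increases if $\tilde\Pi$ is replaced by the full transcript. Given $g$ and the other blocks, the full transcript has at most $2^S$ possible values $\pi$, with probabilities $p_g(\Omega_\pi^q)$. Its entropy is at most $S$, so
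$$\mathbf E\|b\|_2^2\le2S.\tag{6}$$

*3) The pair $(\tilde\Pi,g)$ reveals little about $\theta$.* Define a distribution on pairs, with prefixes of all lengths $1,\dots,\bar\tau$, by
$$Q(\pi,g)=\frac{\bar P(\pi)}{\bar\tau}\cdot\frac{P_0(g)\,p_g(\Omega^q_\pi)}{P_0(\Omega^q_\pi)}.$$
Put $\ell_{q',\tau}=P_\theta(\Omega^{q'}_{\Pi_\tau})/P_0(\Omega^{q'}_{\Pi_\tau})$. Given $\theta$, the density of $(\tilde\Pi,g)$ with respect to $Q$ is at most
$$\bar\tau\,e^{\iota_{\tau_*}}\,\frac{P_\theta(g)}{P_0(g)}\,\frac1{\ell_{q,\tau_*}}.\tag{7}$$
If block $q'$ produces record $\tau$, then
$$e^{\iota_\tau}=e^{\iota_{\tau-1}}\frac{\ell_{q',\tau}}{\ell_{q',\tau-1}}\,\nu_\tau,\qquad \nu_\tau=\frac{P_0(\Pi_\tau\mid\Pi_{\tau-1})}{\bar P(\Pi_\tau\mid\Pi_{\tau-1})}.$$

The variables $\nu_\tau$ and $1/\ell_{q',\tau}$ have mean one. The latter is the density of the transcript when block $q'$ is replaced by uniform labels. The variables $P_\theta(g)/P_0(g)$ and $\ell_{q',\tau}$ have mean at most $(1+\varepsilon^2)^{A^4m}\le e^k$; for $\ell_{q',\tau}$ this uses data processing for the $\chi^2$-divergence.

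By Markov's inequality and a union bound, none of these variables exceeds $n^{10}$ times its mean, outside an event of probability $4n^{-7}$. Also $\iota_{\tau_*-1}<2k$ and $k\ge\log n$. Outside that event, (7) is therefore at most $e^{Ck}$.

Let $\tilde a_t=2a_t/(1-a_t^2)$, so that $|\tilde a_t|\le4\varepsilon$, and let $\beta_t=\tilde a_tb_t$. Consider the event $\Phi_\beta(\theta)>e^{C+10}\|\Phi_\beta\|_{L^k}$, where the norm is taken over a uniform argument with $\beta$ fixed. If $\theta$ were independent of $(\tilde\Pi,g)\sim Q$, its probability would be at most $e^{-(C+10)k}$. Its true probability is thus at most $5n^{-7}$. Since always $\Phi_\beta\le8n$, Lemma 3 gives
$$\mathbf E\Phi_\beta(\theta)^2\lesssim N\,\mathbf E\|\beta\|_2^2+\mathbf E\mathcal T(\beta)^2+1.\tag{8}$$

The vector $\beta$ is a conditional expectation of $\beta^0=(\tilde a_t(y_t-\bar y_t))_{t\in I}$. Given $(\theta,g)$, the entries of $\beta^0$ are independent, centered and bounded by $8\varepsilon$. Apply (R1) to the squared entries of the $v_j$. It shows that each $F_{\beta^0}(v_1,\dots,v_d)$ in the definition of $\mathcal T$ is sub-Gaussian with variance proxy $C\varepsilon^2L(\kappa^4m+N)$.

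Rounding the entries of the $v_j$ toward zero, to multiples of $1/n$, leaves at most $(2n+1)^{dN}$ choices and changes $F_{\beta^0}$ by at most $8d\varepsilon$. By convexity of $\mathcal T$ and a union bound,
$$\mathbf E\mathcal T(\beta)^2\le\mathbf E\mathcal T(\beta^0)^2\lesssim\varepsilon^2(\kappa^4m+N)N.$$
Inserting this and (6) into (8), and using (5), yields
$$\mathbf E\Phi_\beta(\theta)^2\lesssim A^{-14}N^2.\tag{9}$$

*4) Flipping one sign in one block.* For $i=(j,c)$, let $\theta^i$ be $\theta$ with $\theta_j(c)$ reversed, and let $I_i=\{t\in I:c_{tj}=c\}$. Put $\xi_t=-\tilde a_tw_t(y_t-a_tw_t)$. Then $1+\xi_t=(1-a_tw_ty_t)/(1+a_tw_ty_t)$, so
$$u_{q,i}:=\frac{P_{\theta^i}(\Omega^q_{\tilde\Pi})}{P_\theta(\Omega^q_{\tilde\Pi})}-1=\mathbf E\Big[\prod_{t\in I_i}(1+\xi_t)-1\ \Big|\ \theta,\tilde\Pi\Big].$$
Given $\theta$, the $\xi_t$ are independent and centered. By (R2), $V:=\sum_{t\in I_i}\mathbf E\xi_t^2\le8LA^{-6}\le1$. The terms of degree at least two in the product have total second moment at most $e^V-1-V\le V^2$. The linear term is
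$$-\sum_{t\in I_i}\tilde a_tw_t(\bar y_t-a_tw_t)-\sum_{t\in I_i}\beta^0_tw_t,$$
and its first sum has second moment $V/A^4$. Conditioning also on $g$ and using Jensen's inequality, we get
$$\mathbf Eu_{q,i}^2\lesssim A^{-10}+\mathbf E\Big(\sum_{t\in I_i}\beta_tw_t\Big)^2.$$

Consider $j=1$; the other values of $j$ are symmetric. Put $z_c=F_\beta(e_c,\theta_2,\dots,\theta_d)$ and $p=\kappa^2N$. Either $\|z\|_2^2\le p\|z\|_\infty^2$, or $\sqrt p\,z/\|z\|_2\in U(p)$. Hence
$$\|z\|_2^2\le p\|z\|_\infty^2+\Phi_\beta(\theta)^2/p.$$
Replacing $\beta$ by $\beta^0$ through Jensen's inequality, and using (R2) with Hoeffding's inequality, gives $\mathbf E\|z\|_\infty^2\lesssim\varepsilon^2m/N\le A^{-6}$. With (9), we conclude that
$$\sum_i\mathbf Eu_{q,i}^2\lesssim A^{-10}N.\tag{10}$$

*5) Total information.* Let $P_{\theta',\theta}$ be the law of the stopped transcript with labels from $\theta'$ and rule $\theta$. The coordinates of $\theta$ are independent. Also, the information between a fair bit and an observation with conditional laws $P,P'$ is at most $\frac12\sum\frac{(P-P')^2}{P+P'}\le\mathsf H(P,P')$. The mutual information therefore satisfies
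$$\mathrm I(\theta;\tilde\Pi)\le\sum_i\mathbf E\,\mathsf H(P_{\theta,\theta},P_{\theta^i,\theta^i})\le2\sum_i\mathbf E\,\mathsf H(P_{\theta,\theta},P_{\theta^i,\theta})+2\sum_i\mathbf E\,\mathsf H(P_{\theta^i,\theta},P_{\theta^i,\theta^i}).$$
Under the fixed rule $\theta$, drawing the blocks in $J$ from $\theta^i$ multiplies the law by $\prod_{q\in J}(1+u_{q,i})$. By Lemma 4 and (10), the first sum on the right is $\lesssim RA^{-10}N\le k/A$.

For the second sum, work under $P_{\theta^i}$. The ratio $P_\theta(\Pi_\tau)/P_{\theta^i}(\Pi_\tau)$ has mean one. Its reciprocal has mean at most $\exp(8LA^{-6}R)\le e^{8LA}$, again by data processing. So, outside an event of probability $2n^{-8}$,
$$\max_\tau|\iota_\tau(\theta)-\iota_\tau(\theta^i)|\le\Delta:=8LA+10\log n.$$
On such a transcript, the stopping probabilities of the two rules differ by a factor at most $e^{\gamma\Delta}$ at each step. Run both rules with the same uniform coins. The probability that they first disagree at $\tau$ is at most $e^{\gamma\Delta}-1$ times the probability that rule $\theta^i$ stops at $\tau$.

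Summing over $\tau$ bounds the total variation distance by $e^{\gamma\Delta}-1+2n^{-8}\lesssim A/k$. Since $\mathsf H$ is at most twice this distance, the second sum is $\lesssim NA/k=A^3\le k/A$. Altogether,
$$\mathrm I(\theta;\tilde\Pi)\lesssim k/A.\tag{11}$$

*6) Conclusion.* For every prefix $\pi$, the average of $P_\theta(\pi)/\bar P(\pi)$ over $\theta$ is one. Hence the event $\{\iota_{\tau_*}>k\}$ has probability at most $e^{-k}$ under the product of the marginals of $\theta$ and $\tilde\Pi$. Fano's inequality and (11) give
$$\mathbf P(\iota_{\tau_*}>k)\le\frac{\mathrm I(\theta;\tilde\Pi)+\log2}k\le\frac18$$
when $C_*$ is large. Stopping before $\bar\tau$ with $\iota_{\tau_*}\le k$ has probability at most $\bar\tau n^{-10}$. In the remaining case $\iota_{\bar\tau}\le k$, and a change of measure gives
$$\mathbf P(\text{hit},\ \iota_{\bar\tau}\le k)\le2e^{k-N/8}.$$
The three bounds sum to at most $1/4$. ∎

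**Proof of Theorem 1.** Take
$$A=\lfloor(n/S)^\alpha\rfloor,\qquad m=\lceil n/A^7\rceil,\qquad N=\lceil(A^6m)^{1/(2r+1)}\rceil.$$
The hypothesis gives $A\ge\log^{C_*}n$ when $C$ is large, and $N$ is of order $(n/A)^{1/(2r+1)}$. Our choice of $\alpha$ satisfies
$$15\alpha<\frac{2r}{2r+1},\qquad (14r+8)\alpha<1.$$
These inequalities give $\max\{N,S\}\le nA^{-15}$ and $N\ge A^7$. Also $N^{-2r}m\le A^{-6}N$, so (5) holds. Finally, $m\le N^{2r+1}\le N^{\lceil d/2\rceil}$ by the assumption on $d$.

Split the sample into at most $A^7$ consecutive blocks of size at most $m$. By Lemma 2, all are regular with probability $1-o(1)$. Lemmas 5 and 1 show that the error is at least $cN^{-2r}\ge c\phi(n/A)$. ∎

### D. Sampling with replacement

**Lemma 6.** *Let $0\le a\le1/100$, $\log^2n\le K\le n$ and $J\log^2n\le K^2$. There is a random pair $(p_+,p_-)\in[1/4,3/4]^2$, with $|p_+-p_-|\le3a$, such that for $w=\pm1$ the following two sequences are within $n^{-3}$ in total variation:*

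- *$J$ conditionally independent coins with success probability $X/K$, where $X\sim\mathrm{Bin}(K,(1+aw)/2)$;*
- *$J$ conditionally independent coins with success probability $p_w$.*

**Proof.** Let $[u_0,u_1]$ be the largest subinterval of $[K/4,3K/4]$ with endpoints in $\mathbb Z+\frac12$. For $y\in\{0,1\}^J$ with $|y|$ ones, define the entire functions
$$g_w(z)=\frac{\Gamma(K+1)}{\Gamma(z+1)\Gamma(K-z+1)}\Big(\frac{1+aw}2\Big)^z\Big(\frac{1-aw}2\Big)^{K-z},$$
$$F_y(z)=g_w(z)\,(z/K)^{|y|}(1-z/K)^{J-|y|}.$$
By Stirling's formula, $g_w\le C$ on $[u_0,u_1]$ and $g_w\le Ce^{-cK}$ at the endpoints.

Let $z=u+iv$ with $u\in[u_0,u_1]$ and $|v|\le\log n$. The identity $|\Gamma(x)/\Gamma(x+iv)|^2=\prod_{l\ge0}(1+v^2/(x+l)^2)$ and the binomial theorem give
$$\sum_y|F_y(z)|\le g_w(u)\,e^{Cv^2/K}(1+Cv^2/K^2)^J\le Cg_w(u).$$

Let $\mathcal C_\pm$ be the upper and lower halves of the boundary of this rectangle, oriented from $u_0$ to $u_1$. The residue theorem gives the classical error formula for the midpoint rule:
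$$\sum_{u\in\mathbb Z\cap[u_0,u_1]}F_y(u)-\int_{u_0}^{u_1}F_y=\int_{\mathcal C_+}\frac{F_y(z)\,dz}{e^{-2\pi iz}-1}+\int_{\mathcal C_-}\frac{F_y(z)\,dz}{e^{2\pi iz}-1}.$$
The kernels are bounded by $1$ on the vertical sides and by $2n^{-6}$ on the horizontal sides. The absolute errors therefore sum over $y$ to at most $n^{-4}$. The binomial mass outside $[u_0,u_1]$ is at most $2e^{-cK}$. In particular, $|\int_{u_0}^{u_1}g_w-1|\le2n^{-4}$. The total variation bound follows if $Kp_w$ has density proportional to $g_w$ on $[u_0,u_1]$.

It remains to couple $p_+$ and $p_-$. Put $\eta=\log\frac{1+a}{1-a}\le3a$. The ratio $g_+(u)/g_-(u)$ is proportional to $e^{2\eta u}$, and
$$(\log g_w)''\le-\frac1{u+1}-\frac1{K-u+1}\le-\frac2K.$$
So $g_+(u)/g_-(u)$ and $g_-(u-\eta K)/g_+(u)$ are both nondecreasing on the common supports. This gives $p_-\le p_+\le p_-+\eta$ in stochastic order. Couple the two variables by their quantiles. ∎

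**Proof of Theorem 2.** Put $A=\lfloor(n/B)^\alpha\rfloor$. If $T>A$, the claim follows from Proposition 1. Otherwise take
$$m=\lceil nT/A^7\rceil,\qquad N=\lceil(A^6m)^{1/(2r+1)}\rceil,\qquad K=n/m\ge T\log^3n.$$
As in the proof of Theorem 1, $m\le N^{\lceil d/2\rceil}$. Conditions (5) hold with $S=B$ and with $6\varepsilon\le N^{-r}$ in place of $\varepsilon$.

Draw $m$ independent uniform points, and let $\rho_X$ be uniform on them. With probability $1-o(1)$, their cells satisfy the conclusion of Lemma 2. By (2) and Hoeffding's inequality, $\rho_X$ fails to be separating with probability at most $4^{dN}e^{-cm}=o(1)$. Fix distinct points with both properties.

Split the $nT$ draws into at most $A^7$ consecutive blocks of size at most $m$. Condition on the inputs in $D$ and on the sequence of inputs shown to the scheme. By Chernoff bounds, with probability $1-o(1)$ every atom $x$ occurs

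- $K_x\in[K/2,2K]$ times in $D$,
- $J_x\le5KT$ times among the draws, and
- at most $C\log n$ times in each block.

The last property makes all blocks regular.

Given $\theta$, the label sequences shown at different atoms are independent. At atom $x$ the sequence is of the first type in Lemma 6, with parameters $a(x)$, $K_x$, $J_x$ and $w=\prod_j\theta_j(c_j(x))$. Replace it by a sequence of the second type, with independent pairs at different atoms. The total variation cost is at most $mn^{-3}$.

The pairs $(p_+,p_-)$ are independent of $\theta$, so they can be put in the seed. Suppose that each draw comes with a fresh sign $y'$ of mean $6\varepsilon w$. Show the scheme the label $+1$ with probability
$$\frac{p_++p_-}2+\frac{p_+-p_-}{12\varepsilon}\,y'\in[0,1].$$
This produces conditionally independent labels with success probability exactly $p_w$.

We have obtained a one-epoch scheme with $B$ bits in the label model. By Lemma 5, the original scheme hits with probability at most $1/4+o(1)$. Lemma 1 bounds its error below by $cN^{-2r}\ge c\phi(nT/A)$. ∎

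### E. Below the threshold

**Lemma 7.** *Let $h=\lceil\log_2n\rceil\ge2$ and $\varepsilon\le1/(2h)$. In the label model, suppose that $w_1,\dots,w_n$ are $K$-wise independent uniform signs, with $K\ge32h^3(1+\varepsilon^2S)$. Then a cyclic $(B,T)$-scheme hits with probability at most $1/16+2^{4\varepsilon^2S+1}e^{-N/16}$.*

**Proof.** Pad the sample to length $2^h$ with ignored labels of amplitude zero. Let $\mathbf E_0$ denote expectation over uniform labels with $w$ fixed. Norms are taken under the law $Q$ for which the labels are uniform and independent of $\theta$.

For a dyadic interval $I$, let $\Gamma_I$ list the states just before and just after $I$ in all epochs. Define the nonnegative multilinear polynomial in $w$
$$\ell_I=\mathbf E_0\Big[\prod_{t\in I}(1+a_tw_ty_t)\ \Big|\ \Gamma_I\Big].$$
Let $I',I''$ be the halves of $I$. Fixing $(\Gamma_{I'},\Gamma_{I''})$ imposes separate conditions on the labels in $I'$, in $I''$ and outside $I$. The first two conditions depend only on $\Gamma_{I'}$ and $\Gamma_{I''}$, respectively. So $\ell_{I'}\ell_{I''}$ is the conditional expectation of the same product given this pair, and
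$$\ell_I=\mathbf E_0[\ell_{I'}\ell_{I''}\mid\Gamma_I].\tag{12}$$

Let $\ell$ be $\ell_I$ or $\ell_{I'}\ell_{I''}$, with coefficients $\hat\ell(J)$. The conditioning variable takes at most $2^{4S}$ values. Let $\mu$ be the $P_0$-probability of its observed value. Hypercontractivity [29, Chapter 9], applied to the normalized indicator of that value, and Jensen's inequality give
$$\sum_J\varrho^{|J|}\hat\ell(J)^2\le\mu^{-2\varrho\varepsilon^2}\quad(0\le\varrho\varepsilon^2\le1),\qquad \mathbf E_0\mu^{-s}\le2^{4Ss}\quad(0\le s\le1).\tag{13}$$

Put $k=\lceil h+4+8h(h+1)\varepsilon^2S\rceil$, so that $2hk\le K$. Let $p_I$ be the part of $\ell_I$ of degree at most $k$. The moments below involve degree at most $2hk$, so they may be computed with fully independent $w$. From (13) and $(2,2h)$-hypercontractivity,
$$\|p_I\|_2\le2^{4\varepsilon^2S},\qquad \|p_I\|_{2h}\le M:=2^{8h\varepsilon^2S}.$$

By (12), $E_I:=\mathbf E_0[p_{I'}p_{I''}\mid\Gamma_I]-p_I$ is the conditional expectation of the part of $p_{I'}p_{I''}$ of degree above $k$. Each nonzero coefficient of $p_{I'}p_{I''}$ equals the corresponding coefficient of $\ell_{I'}\ell_{I''}$. Thus (13) with $\varrho=4$ gives $\|E_I\|_2\le2^{-k}M$.

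Let $\Delta_I=\max\{0,-p_I,p_I-\ell_I\}$ be the distance from $p_I$ to $[0,\ell_I]$. Projecting each factor onto its interval shows that $p_{I'}p_{I''}$ is within $|p_{I'}|\Delta_{I''}+|p_{I''}|\Delta_{I'}$ of $[0,\ell_{I'}\ell_{I''}]$. The distance is jointly convex in $(p,\ell)$, so
$$\Delta_I\le\mathbf E_0\big[|p_{I'}|\Delta_{I''}+|p_{I''}|\Delta_{I'}\ \big|\ \Gamma_I\big]+|E_I|.$$

Let $e_j$ be the maximum of $\|\Delta_I\|_{2h/(h+j)}$ over intervals of length $2^j$. Then $e_0=0$, and Hölder's inequality gives $e_j\le2Me_{j-1}+2^{-k}M$. Hence $e_h\le(2M)^h2^{-k}M\le1/16$.

For the full interval, $\ell_I$ is the density with respect to $Q$ of the true law of $(\theta,\Gamma_I)$. Both $\ell_I$ and $p_I$ have mean one, so
$$\|(\ell_I-p_I)_+\|_1=\|(p_I-\ell_I)_+\|_1\le1/16.$$
The probability of a hit is therefore at most $1/16+\|p_I\|_2\,Q(\text{hit})^{1/2}$, and $Q(\text{hit})\le2e^{-N/8}$. ∎

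**Proof of Theorem 3.** Let $\nu=2/(d-2)$, and take
$$N=\lceil C_1n^\nu S^{1/(2r+1)}\log^3n\rceil,\qquad K=\lfloor N(16n)^{-\nu}\rfloor.$$
The $w_t$ are $K$-wise independent unless some nonempty set of $l\le K$ samples uses every value in every cell coordinate an even number of times. Such an $l$ is even. By the standard count of pairings, the probability that such a set exists is at most
$$\sum_l\binom nl\Big(\frac lN\Big)^{ld/2}\le\sum_l\Big[en\Big(\frac KN\Big)^{d/2-1}\Big]^l\le\sum_{l=2,4,\dots}\Big(\frac e{16}\Big)^l<\frac1{16}.$$

We have $\varepsilon^2S\le S^{1/(2r+1)}$ and $\varepsilon\le n^{-r\nu}$. Hence Lemma 7 applies when $C_1$ is large. Since $N\ge K$, its bound is at most $1/8$. The overall probability of a hit is below $1/2$, and Lemma 1 gives the error bound $cN^{-2r}$, which is the claim. ∎

## References

[1] D. Wang, S.-B. Lin, D. Meng, and F. Cao, "Component-based sketching for deep ReLU nets," arXiv:2409.14174, 2024.

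[2] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[3] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, 2020.

[4] M. Kohler and A. Krzyżak, "Nonparametric regression based on hierarchical interaction models," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," ICML, 2019.

[6] T. Zhang and N. Simon, "A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids," arXiv:2104.00846.

[7] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," FOCS, 2016.

[8] R. Raz, "A time-space lower bound for a large class of learning problems," FOCS, 2017.

[9] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," arXiv:2310.08070.

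[10] "Parity learning beyond constant passes," arXiv:2612.46031.

[11] S. Garg, P. K. Kothari, P. Liu, and R. Raz, "Memory-sample lower bounds for learning parity with noise," arXiv:2107.02320.

[12] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[13] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[14] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," COLT, 2018.

[15] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, vol. 52, 2024.

[16] R. Raz and W. Zhan, "The random-query model and the memory-bounded coupon collector," ITCS, 2020.

[17] I. Dinur, "Time-space lower bounds for bounded-error computation in the random-query model," SODA, 2024.

[18] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," APPROX–RANDOM, 2009.

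[19] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[20] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," COLT, 2020.

[21] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[22] E. Haramaty, C. H. Lee, and E. Viola, "Bounded independence plus noise fools products," *SIAM J. Comput.*, vol. 47, 2018.

[23] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," FOCS, 2018.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[25] S. J. Dilworth and S. J. Montgomery-Smith, "The distribution of vector-valued Rademacher series," *Ann. Probab.*, vol. 21, 1993.

[26] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

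[27] J. A. Tropp, *An Introduction to Matrix Concentration Inequalities*. Now Publishers, 2015.

[28] U. Haagerup and G. Pisier, "Bounded linear operators between C*-algebras," *Duke Math. J.*, vol. 71, 1993.

[29] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
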